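# A short proof of the maximum principle for fully coupled forward–backward stochastic control systems with terminal state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum principle of Ji and Wei for a fully coupled forward–backward stochastic control system whose terminal forward state must lie almost surely in a convex set. As in their theorem, the coefficients are continuously differentiable with the usual bounds on the derivatives, and the diffusion coefficient is uniformly invertible in the control. Itô's formula gives the gradient of the Lagrangian directly, and Brouwer's theorem, applied to a projected gradient step, gives the pointwise optimality condition. No variational equation, penalization or separation argument is used, and the convex set need not be closed.

**Keywords:** Fully coupled FBSDEs; Maximum principle; State constraints; Brouwer's fixed point theorem

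## 1. Introduction

Maximum principles for controlled forward–backward stochastic differential equations (FBSDEs) go back to Peng [16]. Fully coupled systems were treated by Shi and Wu [19] and Yong [22], among others. Almost sure constraints on the terminal state call for another method. El Karoui, Peng and Quenez [5] took the terminal state itself as the control. Ji and Zhou [11] combined this backward formulation with Ekeland's variational principle, and Ji and Wei [10] extended their result to the fully coupled case. Ekeland's principle is also the tool in the later work of Wen and Shi [20] on delayed systems and of Campi, Di Persio and Vardanyan [2] on mean field games.

In this paper we return to the system of [10],

$$
\begin{cases}
dx(t)=b(t,x(t),y(t),z(t),u(t))\,dt+\sigma(t,x(t),y(t),z(t),u(t))\,dW(t),\\
dy(t)=-\bar g(t,x(t),y(t),z(t),u(t))\,dt+z(t)\,dW(t),\\
x(0)=a,\qquad y(T)=h(x(T)),
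\end{cases}\tag{1}
$$

with the constraint $x(T)\in K$ a.s., where $K\subseteq\mathbb R^n$ is convex. We prove its main result, [10, Theorem 3.3], under the smoothness and invertibility hypotheses made there, which are (A1) and (A2) below.

Once $\xi=x(T)$ is the control, two difficulties remain. The cost and $x(0)$ must be differentiated with respect to $\xi$, and multipliers must be found for the constraint $x(0)=a$. The proof in [10] introduces a variational equation and proves that the difference quotients of the state converge to its solution. It then applies Ekeland's principle to a penalized cost, differentiates at the approximate minimizers in two separate cases, and passes to the limit. Finally it dualizes the resulting inequality and localizes it in $\omega$.

One could replace Ekeland's principle by a general multiplier argument, such as the penalty method of McShane [13] or the fixed point methods of Halkin [7] and Michel [14] (see Blot [1] and Yilmaz [21]). These arguments take the derivative as given, and here they would yield an inequality in expectation that must still be localized.

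Our proof uses one observation for each difficulty.

(i) *The state need not be differentiated.* Pairing the adjoint process with the actual increment of the state gives an exact formula for the Lagrangian. Its error terms are Taylor remainders, which the Lipschitz estimate for backward equations already controls.

(ii) *The multiplier can select the perturbation.* The maximum principle says that, for some multiplier, the projected gradient step leaves the optimal control unchanged. Otherwise each multiplier has a step that lowers its own Lagrangian. The normalized multipliers form a hemisphere, and Brouwer's theorem then gives a contradiction. The projection acts at each $\omega$, so the conclusion is pointwise from the start.

The argument thus consists of one use of Itô's formula, one dominated convergence lemma and one use of Brouwer's theorem. It includes the running cost, for which [10] omits the details. It also covers nonclosed $K$, for which the control space used in [10] is not complete.

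The ingredients have earlier sources. The backward formulation and the adjoint equation are those of [5,10,11]. Increment formulas in terms of the Hamiltonian go back to Rozonoer [18] and underlie the usual sufficient conditions [23, Chapter 3]. Ito, Kunisch and Peichl [9] use an adjoint to avoid differentiating the state in shape optimization. Brouwer's theorem is a classical tool for multiplier rules [7,14]; in the proof of [14,21] it builds a feasible point in preparation for a separation argument. Writing a variational inequality as a fixed point equation for a projection is standard [8,12], and our fixed point step resembles the excess demand argument of equilibrium theory [3]. What we contribute is the combination (i)–(ii), which to our knowledge has not been used for this problem.

Section 2 collects the standard facts we need. Section 3 formulates the problem and proves the maximum principle. Section 4 applies it to a linear quadratic example.

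## 2. Preliminaries

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space, with its augmented natural filtration $(\mathcal F_t)_{0\le t\le T}$. Matrices carry the scalar product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We use the following spaces, with values in the Euclidean space indicated by the context:

- $L^2$, the square-integrable $\mathcal F_T$-measurable random variables;
- $\mathcal M^2$, the progressively measurable processes with $E\int_0^T|\varphi(t)|^2dt<\infty$;
- $\mathcal S^2$, the continuous adapted processes with $E\sup_t|\varphi(t)|^2<\infty$.

The norms of $L^2$ and $\mathcal M^2$ are both written $\|\cdot\|$. The constant $C$ may change from line to line.

Apart from basic calculus and stochastic calculus, we use only Brouwer's theorem (a continuous map of the closed unit ball of $\mathbb R^n$ into itself has a fixed point) and the next two textbook lemmas.

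**Lemma 2.1** ([4,15], [23, Chapters 1 and 7]).

(i) *Let $F:[0,T]\times\mathbb R^N\times\mathbb R^{N\times d}\to\mathbb R^N$ be continuous, and Lipschitz in $(Y,Z)$ uniformly in $t$. For each $\zeta\in L^2$, the equation*
$$dY=-F(t,Y,Z)\,dt+Z\,dW,\qquad Y(T)=\zeta,$$
*has a unique solution $(Y,Z)\in\mathcal S^2\times\mathcal M^2$. The value $Y(0)$ is deterministic, and the solutions for $\zeta$ and $\zeta'$ satisfy*
$$|Y(0)-Y'(0)|+\|(Y,Z)-(Y',Z')\|\le C\|\zeta-\zeta'\|.$$

(ii) *If $A_0,\dots,A_d$ are bounded progressively measurable matrix processes and $B_0,\dots,B_d\in\mathcal M^2$, then*
$$dQ=(A_0Q+B_0)\,dt+\sum_{j=1}^d(A_jQ+B_j)\,dW_j$$
*has a unique solution in $\mathcal S^2$ for each deterministic $Q(0)$.*

**Lemma 2.2** ([12, Chapter I], [17, Theorems 6.1 and 6.2]). *Let $K\subseteq\mathbb R^n$ be nonempty and convex, and let $\Pi$ be the nearest point projection onto its closure $\bar K$.*

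(i) *$\Pi$ is $1$-Lipschitz, and $\langle\Pi w-w,\,v-\Pi w\rangle\ge0$ for all $w\in\mathbb R^n$ and $v\in\bar K$.*

(ii) *There is $k\in K$, namely any relative interior point, such that $(1-s)v+sk\in K$ for all $v\in\bar K$ and $0<s\le1$.*

We also need an elementary bound on Taylor remainders.

**Lemma 2.3.** *Let $(S,\mu)$ be a finite measure space. Let $\psi(s,w)$ be real valued, measurable in $s$ and $C^1$ in $w\in\mathbb R^r$, with $|\psi_w(s,w)|\le\kappa(s)+C|w|$ for some $\kappa\in L^2(\mu)$. Then for each $w^*\in L^2(\mu;\mathbb R^r)$, as $\delta\to0$ in $L^2(\mu;\mathbb R^r)$,*
$$\int_S\big|\psi(s,w^*+\delta)-\psi(s,w^*)-\langle\psi_w(s,w^*),\delta\rangle\big|\,d\mu=o(\|\delta\|).$$

**Proof.** By the Cauchy–Schwarz inequality, the integral is at most $\|\rho_\delta\|\,\|\delta\|$, where
$$\rho_\delta=\int_0^1\big[\psi_w(s,w^*+\tau\delta)-\psi_w(s,w^*)\big]\,d\tau .$$
Every sequence $\delta_j\to0$ in $L^2(\mu)$ has a subsequence that tends to $0$ a.e. and is dominated by some $D\in L^2(\mu)$. Along it, $\rho_{\delta_j}\to0$ a.e. and $|\rho_{\delta_j}|\le2\kappa+2C|w^*|+CD$, so $\|\rho_{\delta_j}\|\to0$ by dominated convergence. Hence $\|\rho_\delta\|\to0$ as $\|\delta\|\to0$. $\square$

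## 3. Stochastic optimization problem

### 3.1. Problem formulation

In (1), $(x,y,z,u)$ takes values in $\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times d}\times\mathbb R^{n\times d}$. The functions $b,\sigma,\bar g,h$ take values in $\mathbb R^n,\mathbb R^{n\times d},\mathbb R^m,\mathbb R^m$, respectively. With real valued $\bar l,\phi,\gamma$, the cost is
$$\bar J=E\Big[\int_0^T\bar l(t,x(t),y(t),z(t),u(t))\,dt+\phi(x(T))+\gamma(y(0))\Big].$$

**Problem A.** Minimize $\bar J$ over the solutions $(x,y,z,u)\in\mathcal M^2$ of (1) with $x(T)\in K$ a.s.

We make the following assumptions, which are (H$_3$) and (H$_4$) of [10].

**(A1)** The functions $b,\sigma,\bar g,h,\bar l,\phi,\gamma$ are continuous, and $C^1$ in $(x,y,z,u)$. The first derivatives of $b,\sigma,\bar g,h$ in these variables are bounded. Those of $\bar l$, $\phi$ and $\gamma$ are bounded by $C(1+|x|+|y|+|z|+|u|)$, $C(1+|x|)$ and $C(1+|y|)$, respectively.

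**(A2)** For some $\alpha>0$ and all values of the arguments,
$$|\sigma(t,x,y,z,u_1)-\sigma(t,x,y,z,u_2)|\ge\alpha|u_1-u_2|.$$

The further hypotheses (H$_1$) and (H$_2$) of [10] ensure that each $u$ determines a unique solution of (1). We shall not need them.

### 3.2. Backward formulation

We recall the reformulation in [10] and check the regularity of its coefficients.

By (A2), the map $u\mapsto\sigma(t,x,y,z,u)$ is injective with closed range, and $\sigma_u$ has an inverse of operator norm at most $1/\alpha$. The range is therefore also open, so the map is a bijection of $\mathbb R^{n\times d}$. Denote its inverse by $q\mapsto\hat\sigma(t,x,y,z,q)$. By the implicit function theorem, $\hat\sigma$ is $C^1$ in $(x,y,z,q)$, with bounded derivatives $-\sigma_u^{-1}\sigma_{(x,y,z)}$ and $\sigma_u^{-1}$. It is jointly continuous, because for $w=(t,x,y,z)$ and $u=\hat\sigma(w,q)$ we have
$$\alpha|\hat\sigma(w',q')-u|\le|q'-\sigma(w',u)|.$$
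In particular, $\hat\sigma$ has linear growth, uniformly in $t$.

Let $f,g,l$ be the functions obtained from $-b,\bar g,\bar l$ by substituting $u=\hat\sigma(t,x,y,z,q)$. Write
$$Y=\begin{pmatrix}x\\y\end{pmatrix},\qquad Z=\begin{pmatrix}q\\z\end{pmatrix},\qquad\theta=(Y,Z),\qquad F=\begin{pmatrix}f\\g\end{pmatrix}.$$
By the chain rule, $F$ and $l$ are continuous and $C^1$ in $\theta$, with
$$|F_\theta(t,\theta)|\le C,\qquad|l_\theta(t,\theta)|\le C(1+|\theta|).\tag{2}$$

For $\xi\in L^2$, let $\theta^\xi=(Y^\xi,Z^\xi)$ be the solution, given by Lemma 2.1(i), of
$$dY(t)=-F(t,\theta(t))\,dt+Z(t)\,dW(t),\qquad Y(T)=\begin{pmatrix}\xi\\h(\xi)\end{pmatrix}.\tag{3}$$
Put $U=\{\xi\in L^2:\xi\in K\text{ a.s.}\}$ and
$$J(\xi)=E\Big[\int_0^Tl(t,\theta^\xi(t))\,dt+\phi(\xi)+\gamma(y^\xi(0))\Big].$$
The cost is finite, since $l$ and $\phi$ grow at most quadratically.

**Problem B.** Minimize $J(\xi)$ over $\xi\in U$ subject to $x^\xi(0)=a$.

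The substitutions $q=\sigma(t,x,y,z,u)$ and $u=\hat\sigma(t,x,y,z,q)$ preserve square integrability and the cost. Hence Problems A and B are equivalent, with $\xi=x(T)$.

### 3.3. Adjoint equation

Fix an optimal control $\xi^*$ for Problem B, with state $\theta^*$. A star on a coefficient means evaluation at $(t,\theta^*(t))$. For $\lambda=(h_0,h_1)\in\mathbb R\times\mathbb R^n$, the adjoint equation of [10] is

$$
\begin{cases}
dm(t)=\big[f_x^{*\top}m(t)+g_x^{*\top}n(t)+h_0l_x^*\big]dt+\big[f_q^{*\top}m(t)+g_q^{*\top}n(t)+h_0l_q^*\big]dW(t),\\
dn(t)=\big[f_y^{*\top}m(t)+g_y^{*\top}n(t)+h_0l_y^*\big]dt+\big[f_z^{*\top}m(t)+g_z^{*\top}n(t)+h_0l_z^*\big]dW(t),\\
m(0)=h_1,\qquad n(0)=h_0\gamma_y(y^*(0)).
\end{cases}\tag{4}
$$

Here $\top$ denotes the adjoint of a linear map. By (2) and Lemma 2.1(ii), equation (4) has a unique solution $Q(\cdot)=(m(\cdot),n(\cdot))\in\mathcal S^2$, which depends linearly on $\lambda$. In terms of the Hamiltonian
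$$H(t,\theta)=\langle Q(t),F(t,\theta)\rangle+h_0l(t,\theta),$$
the equation reads $dQ=H_Y^*\,dt+H_Z^*\,dW$. Define
$$\Gamma_\lambda=m(T)+h_x(\xi^*)^\top n(T)+h_0\phi_x(\xi^*)\in L^2,$$
$$L_\lambda(\xi)=h_0\big[J(\xi)-J(\xi^*)\big]+\langle h_1,x^\xi(0)-a\rangle .$$
Both are linear in $\lambda$. The next lemma identifies $\Gamma_\lambda$ as the gradient of the Lagrangian $L_\lambda$ at $\xi^*$.

**Lemma 3.1.** *Assume (A1) and (A2). As $\xi\to\xi^*$ in $L^2$, uniformly for $|\lambda|\le1$,*
$$L_\lambda(\xi)=E\langle\Gamma_\lambda,\xi-\xi^*\rangle+o(\|\xi-\xi^*\|).\tag{5}$$

**Proof.** By linearity it suffices to treat $n+1$ basis vectors, so we may fix $\lambda$. Let $\Delta$ denote the value of a quantity under $\xi$ minus its value under $\xi^*$. Since $h$ is Lipschitz, Lemma 2.1(i) gives
$$|\Delta Y(0)|+\|\Delta\theta\|\le C\|\xi-\xi^*\|.\tag{6}$$

Apply Itô's formula to $\langle Q,\Delta Y\rangle$. The stochastic integrals have mean zero by the Burkholder–Davis–Gundy inequality, because $Q,\Delta Y\in\mathcal S^2$ and $H_Z^*,\Delta Z\in\mathcal M^2$. Thus
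$$\langle Q(0),\Delta Y(0)\rangle=E\langle Q(T),\Delta Y(T)\rangle+E\int_0^T\big[\langle Q,\Delta F\rangle-\langle H_\theta^*,\Delta\theta\rangle\big]dt.$$
The left side equals $\langle h_1,x^\xi(0)-a\rangle+h_0\langle\gamma_y(y^*(0)),\Delta y(0)\rangle$. Add $h_0\Delta J$ to both sides, and put
$$\Psi(v)=\langle m(T),v\rangle+\langle n(T),h(v)\rangle+h_0\phi(v).$$
We obtain the exact identity
$$
\begin{aligned}
L_\lambda(\xi)={}&E\big[\Psi(\xi)-\Psi(\xi^*)\big]+E\int_0^T\big[H(t,\theta^\xi)-H(t,\theta^*)-\langle H^*_\theta,\Delta\theta\rangle\big]dt\\
&+h_0\big[\gamma(y^\xi(0))-\gamma(y^*(0))-\langle\gamma_y(y^*(0)),\Delta y(0)\rangle\big].
\end{aligned}
$$

Now $\Psi_v(\xi^*)=\Gamma_\lambda$, and by (A1) and (2),
$$|\Psi_v(v)|\le C(1+|Q(T)|+|v|),\qquad|H_\theta(t,\theta)|\le C(1+|Q(t)|+|\theta|).$$
By Lemma 2.3 on $\Omega$, the first term of the identity is $E\langle\Gamma_\lambda,\xi-\xi^*\rangle+o(\|\xi-\xi^*\|)$. By Lemma 2.3 on $[0,T]\times\Omega$, the second is $o(\|\Delta\theta\|)$. The third is $o(|\Delta y(0)|)$, since $\gamma$ is differentiable. Together with (6), this proves (5). $\square$

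### 3.4. Maximum principle

**Theorem 3.1.** *Assume (A1) and (A2), let $K$ be convex, and let $\xi^*$ be optimal for Problem B. Then there are $h_0\ge0$ and $h_1\in\mathbb R^n$ with $h_0^2+|h_1|^2=1$ such that, almost surely,*
$$\big\langle m(T)+h_x(\xi^*)^\top n(T)+h_0\phi_x(\xi^*),\,v-\xi^*\big\rangle\ge0\quad\text{for all }v\in K,\tag{7}$$
*where $(m(\cdot),n(\cdot))$ solves (4).*

**Proof.** *Step 1: the projected gradient step.* For $\lambda$ in the compact hemisphere $\Lambda=\{(h_0,h_1):h_0\ge0,\ h_0^2+|h_1|^2=1\}$, set
$$\eta_\lambda=\Pi(\xi^*-\Gamma_\lambda)-\xi^*.$$
Since $\Pi$ is $1$-Lipschitz and fixes $\xi^*$, the map $\lambda\mapsto\eta_\lambda$ is continuous from $\Lambda$ into $L^2$. By Lemma 2.2(i), almost surely,
$$\langle\Gamma_\lambda+\eta_\lambda,\ v-\xi^*-\eta_\lambda\rangle\ge0\quad\text{for all }v\in K.\tag{8}$$
If $\eta_\lambda=0$ a.s. for some $\lambda\in\Lambda$, then (8) is (7) and we are done.

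Suppose there is no such $\lambda$. Then $c=\min_\Lambda\|\eta_\lambda\|^2>0$, and taking $v=\xi^*(\omega)$ in (8) gives
$$E\langle\Gamma_\lambda,\eta_\lambda\rangle\le-\|\eta_\lambda\|^2\le-c.$$
With $k$ as in Lemma 2.2(ii) and $0<\varepsilon\le\frac12$, put
$$\xi_\lambda=\xi^*+\varepsilon\eta_\lambda+\varepsilon^2(k-\xi^*)=(1-\varepsilon-\varepsilon^2)\,\xi^*+\varepsilon\,\Pi(\xi^*-\Gamma_\lambda)+\varepsilon^2k.$$
This is a convex combination of points of $\bar K$ that gives positive weight to $k$, so $\xi_\lambda\in U$. Since $\|\eta_\lambda\|$ and $\|\Gamma_\lambda\|$ are bounded on $\Lambda$, Lemma 3.1 yields $L_\lambda(\xi_\lambda)\le-c\varepsilon+o(\varepsilon)$ uniformly on $\Lambda$. Fix $\varepsilon$ so small that $L_\lambda(\xi_\lambda)<0$ for every $\lambda\in\Lambda$.

*Step 2: the fixed point.* For $p$ in the closed unit ball $B$ of $\mathbb R^n$, let
$$\lambda(p)=\big(\sqrt{1-|p|^2},\,p\big)\in\Lambda,\qquad V(p)=x^{\xi_{\lambda(p)}}(0)-a.$$
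The map $V:B\to\mathbb R^n$ is continuous by Lemma 2.1(i), and Step 1 says that
$$\sqrt{1-|p|^2}\,\big[J(\xi_{\lambda(p)})-J(\xi^*)\big]+\langle p,V(p)\rangle<0\quad\text{for all }p\in B.\tag{9}$$

If $V(p)=0$, then $\xi_{\lambda(p)}$ is feasible for Problem B, so $J(\xi_{\lambda(p)})\ge J(\xi^*)$, contrary to (9). Hence $V$ has no zero, and $V/|V|$ maps $B$ continuously into itself. By Brouwer's theorem, $p=V(p)/|V(p)|$ for some $p\in B$. Then $|p|=1$, and the left side of (9) equals $|V(p)|>0$. This contradiction proves the theorem. $\square$

We also recover [10, Corollary 3.1].

**Corollary 3.1.** *With the assumptions and multipliers of Theorem 3.1,*
$$m(T)+h_x(\xi^*)^\top n(T)+h_0\phi_x(\xi^*)=0\quad\text{a.s. on }\{\xi^*\notin\partial K\}.$$

**Proof.** On this event $\xi^*$ is interior to $K$, so $v-\xi^*$ in (7) ranges over a neighbourhood of the origin. $\square$

**Remark 3.1.** If $K$ is closed, the term $\varepsilon^2(k-\xi^*)$ and Lemma 2.2(ii) can be dropped. Also, since $\|\xi_\lambda-\xi^*\|\le C\varepsilon$, the proof only needs $\xi^*$ to be locally optimal in $L^2$.

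## 4. An application

The following linear quadratic problem shows that both the equator $h_0=0$ and the rest of the hemisphere are needed. Take all dimensions equal to one, $K=[0,\infty)$, $a\ge0$, and
$$b=0,\quad\sigma=u,\quad\bar g=x,\quad h(x)=x,\quad\bar l=\tfrac12(u-1)^2,\quad\phi=\gamma=0.$$
Then $x^\xi(0)=E\xi$. By the Itô isometry, Problem B asks to minimize $\frac12E|\xi-a-W(T)|^2$ over $\xi\ge0$ with $E\xi=a$. The feasible set is nonempty, closed and convex in $L^2$, so there is a unique minimizer $\xi^*$.

Equation (4) gives $n(\cdot)=0$ and $m(T)=h_1+h_0(\xi^*-a-W(T))$. Condition (7) becomes
$$m(T)\ge0,\qquad m(T)\,\xi^*=0\quad\text{a.s.}$$

If $a>0$, then $\xi^*>0$ with positive probability, so $h_0=0$ would force $h_1=0$. Hence $h_0>0$ and $\xi^*=(W(T)+\beta)^+$, where $\beta=a-h_1/h_0$ is determined by $E(W(T)+\beta)^+=a$.

If $a=0$, then $\xi^*=0$, and the condition $h_1-h_0W(T)\ge0$ a.s. forces $h_0=0$.
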